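# Finding long chains in slightly random kidney exchange pools: the smoothed integrality gap of the PC-TSP formulation

Claude

*Autonomous unpublished manuscript*

Kidney exchange with long chains is solved in practice by an integer program modeled on the prize-collecting traveling salesman problem (PC-TSP). We ask how many of the transplants promised by its linear relaxation can be performed, assuming unit weights, a fixed maximum cycle length, and unbounded chains. In the worst case very few can: on $n$ patient–donor pairs the integrality gap is $\Theta(n/\log n)$. Our main result is that a little randomness changes this. Take any pool and add each missing edge independently with probability $\varepsilon/n$, where $0<\varepsilon\le1$. If the relaxation of the perturbed pool has expected value $\alpha n$, then an algorithm based on depth-first search finds $\Omega(\varepsilon\alpha^2n/\log(2/\alpha))-O(\log n)$ transplants in expectation. The gap between expected values is therefore bounded when $\varepsilon$ and $\alpha$ are constants, and it is $O(\sqrt{n\log n/\varepsilon})$ for every pool that allows a transplant. For $1/n\le\varepsilon\le1/2$ these bounds are tight up to logarithmic factors. They fail for the three weaker formulations introduced alongside the PC-TSP formulation.

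kidney exchange | integrality gap | smoothed analysis | longest path | depth-first search

> **Significance**
>
> Long chains in a directed graph are among the hardest objects to approximate, yet kidney exchange programs find them routinely. We identify a setting in which the linear program used for this purpose is provably informative. Suppose that an arbitrary pool is supplemented with one random compatibility per hundred patients. If the linear program serves a constant fraction of the patients on average, then a constant fraction can really be served on average, and a simple search finds the exchanges.

In kidney exchange, patients with incompatible living donors trade donors along short cycles, or along chains started by nondirected donors (NDDs). Anderson et al. (1) gave two algorithms for this kidney exchange problem (KEP) that do not restrict the length of chains. The more reliable one uses cut set inequalities adapted from the PC-TSP. They proved that its relaxation is stronger than those of their recursive, cycles, and subtour elimination formulations. Later work compared many further formulations (2, 3). Such comparisons rank the relaxations without bounding their distance from the optimum.

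There is reason to expect this distance to be large. Björklund et al. (4) showed that for every fixed $\eta>0$ it is NP-hard to find a path of length $n^\eta$ in a Hamiltonian digraph on $n$ nodes. For digraphs that contain a path of linear length, the best guarantee known in polynomial time is a path of length $\Omega(\log^2n/\log\log n)$. This is a recent result of Matsakis and Veselý (5), improving on color coding (6).

The question of this paper is whether the PC-TSP relaxation remains uninformative once the pool contains a small amount of randomness. We use smoothed analysis (7), in the form where random edges are added to an arbitrary graph (8). Blum and Gölz (9) used a model of this kind to study incentives in kidney exchange.

Two lines of earlier work are close to ours. First, a random graph of average degree $c>1$ has a path of linear length (10), and depth-first search (DFS) finds one (11); ref. 12 applies this to altruistic chains. Our random edges are too sparse to form such a path on their own. Second, Krivelevich et al. (13) showed that $\varepsilon n$ random edges create a linear path in any connected undirected graph of bounded degree. Our graphs are directed and have arbitrary degrees. In addition, our only hypothesis is that the relaxation is large *after* the perturbation, so the fractional solution may itself depend on the random edges.

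We first define the relaxation and determine its worst-case gap. We then state the guarantee for perturbed pools. Finally, we show that the guarantee fails for the weaker formulations, and that neither the gap nor the approximation ratio can be improved by a power of $n$. All proofs are in *Supporting Information*.

## KEP and the PC-TSP Relaxation

A pool is a directed graph $G$ whose nodes are divided into NDDs $N$ and patient–donor pairs $P$, with $|P|=n\ge2$. No edge enters $N$. A chain is a simple path that starts in $N$. A solution consists of node-disjoint chains and cycles, where each cycle has at most $k$ edges. Its value is its number of edges, and $\mathrm{OPT}$ is the largest value. We fix $k\ge2$, and constants in asymptotic notation may depend on $k$.

Let $\mathcal C_k$ be the set of permitted cycles. Let $\delta^-(S)$ and $\delta^+(S)$ be the sets of edges entering and leaving $S$. For a vector $y$ on the edges, put $f_v=y(\delta^-(v))$ and $f(S)=\sum_{v\in S}f_v$. The relaxation of ref. 1 is the following program over $y,z\ge0$:

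$$Z_{\rm tsp}=\max\ \sum_e y_e+\sum_{C\in\mathcal C_k}|C|\,z_C$$

$$y(\delta^+(v))\le f_v\le1-\sum_{C\ni v}z_C\qquad v\in P,\qquad[1]$$

$$y(\delta^+(v))\le1\qquad v\in N,\qquad[2]$$

$$y(\delta^-(S))\ge f_v\qquad S\subseteq P,\ v\in S.\qquad[3]$$

The constraints **3** are the cut set inequalities. Always $\mathrm{OPT}\le Z_{\rm tsp}\le n$.

## The Relaxation in the Worst Case

Without randomness, the relaxation can be exponentially larger than the optimum, but no larger than that.

**Theorem 1.** *Every pool satisfies $Z_{\rm tsp}\le(k+2^{\mathrm{OPT}})\,\mathrm{OPT}$. For every $n\ge k$ there is a pool with one NDD for which $Z_{\rm tsp}\ge n/8$ and $\mathrm{OPT}=O(\log n)$. Consequently the worst-case integrality gap is $\Theta(n/\log n)$.*

When there is one NDD and every $f_v$ equals one, a chain of logarithmic length also follows from the bounded-degree arborescences of Bansal et al. (14). Our example is a fractional version of the tree of switches used in ref. 4.

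## Depth-First Algorithm for Perturbed Pools

**Definition 1:** Let $0<\varepsilon\le1$ and $p=\varepsilon/n$. The *$\varepsilon$-perturbation* $H$ of a pool $G$ is obtained by adding each missing edge $(u,v)$, with $v\in P$ and $u\ne v$, independently with probability $p$. The added edges are called *random edges*.

The algorithm returns the best of three solutions:

i) a packing of cycles, built by repeatedly choosing a longest permitted cycle that is disjoint from those already chosen;

ii) a maximum matching from $N$ to $P$;

iii) the longest chain that appears as the stack of a DFS. The search starts from each NDD in turn and scans nodes in an order fixed before the perturbation.

We call the resulting value $\mathrm{ALG}$. The algorithm runs in polynomial time, solves no linear program, and is not told which edges are random.

**Theorem 2.** *Let $H$ be the $\varepsilon$-perturbation of any pool, and suppose that $\mathbb E\,Z_{\rm tsp}(H)=\alpha n>0$. Then*

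$$\mathbb E\,\mathrm{ALG}(H)\ \ge\ \frac{\varepsilon\alpha^2n/26-3(1+\ln n)}{k+80+28\ln(1/\alpha)}.$$

**Corollary 1.** *If $\mathrm{OPT}(G)\ge1$, then $\mathbb E\,Z_{\rm tsp}(H)=O\big(\sqrt{n\log n/\varepsilon}\big)\cdot\mathbb E\,\mathrm{ALG}(H)$.*

Because $\mathrm{ALG}\le\mathrm{OPT}\le Z_{\rm tsp}$, these statements bound both the integrality gap and the approximation ratio. For example, suppose that $G$ contains a chain through a constant fraction of its pairs and that $\varepsilon$ is constant. Then the algorithm achieves $\Omega(n)$ transplants in expectation, however well that chain is hidden.

The proof follows the DFS. Flow can enter the unvisited pairs only from the NDDs and from the stack, so little flow enters them when $\mathrm{ALG}$ is small. This separating property of the stack is classical and is also used in refs. 5 and 11.

We regard each random edge followed by the search as an individual in a branching process. While the process is supercritical, the stack grows at a steady expected rate. We stop when it becomes nearly critical. The random edges among the unvisited pairs are then still unexamined, and they rarely link many strongly connected components in series. The inequalities **3** charge every component for the flow entering it, so the relaxation can collect little value there.

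## Understanding the Limits of the Guarantee

The cut set inequalities are essential. Let $Z_{\rm sub}\le Z_{\rm cyc}\le Z_{\rm rec}$ be the values of the other three relaxations of ref. 1. Copies of the example in figure S7 of that paper show that these keep a linear gap after perturbation.

**Theorem 3.** *Let $\varepsilon\le1/(2k+2)$, and let $k+1$ divide $n$. There is a pool with $\mathrm{OPT}(G)\ge1$ for which $Z_{\rm sub}(H)\ge kn/(k+1)$ always, while $\mathbb E\,\mathrm{OPT}(H)=O(1)$.*

For the PC-TSP relaxation, the dependence on $\varepsilon$ and $\alpha$ in Theorem 2 is correct up to logarithms.

**Theorem 4.** *Let $\varepsilon\le1/2$ and $k/n\le\alpha\le1$. There is a pool with one NDD and $\mathrm{OPT}(G)\ge1$ for which $Z_{\rm tsp}(H)\ge\alpha n/8$ always, while*

$$\mathbb E\,\mathrm{OPT}(H)=O\Big(\varepsilon\alpha^2n\log\frac1{\varepsilon\alpha}+\log n\Big).$$

For $\varepsilon\ge1/n$ and large $n$, the choice $\alpha=(\varepsilon n)^{-1/2}$ gives a gap of $\Omega(\sqrt{n/\varepsilon}/\log n)$, which nearly matches Corollary 1. Other efficient methods cannot improve the exponent either.

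**Theorem 5.** *Fix a rational $\varepsilon\in(0,1/2]$ and $\eta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm attains expected value at least $\mathbb E\,\mathrm{OPT}(H)/n^{1/2-\eta}$ on the $\varepsilon$-perturbation of every sufficiently large pool.*

## Conclusion

With unit weights and unbounded chains, the PC-TSP relaxation guarantees only logarithmically many transplants in the worst case. After a sparse random perturbation, an expected value of $Z$ guarantees about $pZ^2$ transplants, up to logarithmic terms, and a simple algorithm finds them. We have not closed the logarithmic factors between Theorems 2 and 4. Our results concern expectations, and they do not cover weighted objectives.

## References

1. Anderson R, Ashlagi I, Gamarnik D, Roth AE (2015) Finding long chains in kidney exchange using the traveling salesman problem. *Proc Natl Acad Sci USA* 112(3):663–668.
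2. Dickerson JP, Manlove DF, Plaut B, Sandholm T, Trimble J (2016) Position-indexed formulations for kidney exchange. arXiv:1606.01623.
3. Barkel M, Colley R, Delorme M, Manlove D, Pettersson W (2025) Operational research approaches and mathematical models for kidney exchange: A literature survey and empirical evaluation. arXiv:2504.04091.
4. Björklund A, Husfeldt T, Khanna S (2004) Approximating longest directed paths and cycles. *Automata, Languages and Programming*, LNCS 3142, pp 222–233.
5. Matsakis N, Veselý P (2026) Breaking the logarithmic barrier for longest directed path. arXiv:2612.39373.
6. Alon N, Yuster R, Zwick U (1995) Color-coding. *J ACM* 42(4):844–856.
7. Spielman DA, Teng SH (2004) Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J ACM* 51(3):385–463.
8. Bohman T, Frieze A, Martin R (2003) How many random edges make a dense graph Hamiltonian? *Random Struct Algorithms* 22(1):33–42.
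9. Blum A, Gölz P (2021) Incentive-compatible kidney exchange in a slightly semi-random model. arXiv:2106.11387.
10. Ajtai M, Komlós J, Szemerédi E (1981) The longest path in a random graph. *Combinatorica* 1(1):1–12.
11. Krivelevich M, Sudakov B (2013) The phase transition in random graphs: A simple proof. *Random Struct Algorithms* 43(2):131–138.
12. Blum A, Mansour Y (2020) Kidney exchange and endless paths: On the optimal use of an altruistic donor. arXiv:2010.01645.
13. Krivelevich M, Reichman D, Samotij W (2015) Smoothed analysis on connected graphs. *SIAM J Discrete Math* 29(3):1654–1669.
14. Bansal N, Khandekar R, Nagarajan V (2009) Additive guarantees for degree-bounded directed network design. *SIAM J Comput* 39(4):1413–1431.
15. Harris TE (1960) A lower bound for the critical probability in a certain percolation process. *Proc Cambridge Philos Soc* 56(1):13–20.

# Supporting Information

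## Preliminaries

Let $(y,z)$ be an optimal solution of the relaxation. Its chain part has value $f(P)$.

Every permitted cycle meets a cycle, at least as long, chosen by the greedy rule (i). The cycles that meet a chosen cycle $C'$ have total $z$-weight at most $|C'|$. Hence $\sum_C|C|z_C\le\sum_{C'}|C'|^2$, and

$$Z_{\rm tsp}\le f(P)+k\cdot\mathrm{ALG}.\qquad[\mathrm{S1}]$$

On the edges leaving $N$, the vector $y$ is a fractional bipartite matching. So $\mu=y(\delta^+(N))$ is at most the value of solution (ii).

We use two standard facts from probability.

- *Ville's inequality:* a nonnegative martingale started at 1 ever reaches $\lambda$ with probability at most $1/\lambda$.
- *Harris's inequality* (15): for decreasing events in independent bits, the probability that all of them occur is at least the product of their probabilities.

## Proof of Theorem 1

**Upper bound.** Keep only the NDDs, the pairs with $f_v>0$, and the edges with $y_e>0$. We build layers, starting with $X_0=N$.

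Given $W_j=X_0\cup\dots\cup X_j$, delete $W_j$. Call a strongly connected component of the remaining graph a *source* if no other remaining component has an edge into it. By **3**, every source $S$ is entered from $W_j$. In fact it is entered from $X_j$. Otherwise $S$ was already a source at the previous stage and would have lost a node to $X_j$. Form $X_{j+1}$ by taking from each source one head of an edge from $X_j$.

Each node of $X_j$ ends a chain of length $j$, so the graph is exhausted within $\mathrm{OPT}$ stages. Put $b_j=\mu+f(W_j\setminus N)$. By **3** and then **1**,

$$f(X_{j+1})\le\sum_{S\text{ a source}}y(\delta^-(S))\le y(\delta^+(W_j))\le b_j.$$

Thus $b_{j+1}\le2b_j$, and $f(P)\le\mu\,2^{\mathrm{OPT}}$. Since $\mu\le\mathrm{OPT}$, Eq. **S1** gives the first claim. The gap is then at most $\min(k+2^{\mathrm{OPT}},\,n/\mathrm{OPT})=O(n/\log n)$.

**The example.** We define graphs $B_d$, each with an entry node and an exit node. The graph $B_0$ is a path on $k$ nodes, running from entry to exit.

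The graph $B_d$ begins with a path on $k$ nodes from its entry to a node $v_0$. It has two further nodes $v_1,v_2$, and $v_2$ is its exit. For $i=1,2$ it also contains a copy of $B_{d-1}$, with entry $e$ and exit $x$, together with a *switch* on four new nodes $a_1,a_2,b_1,b_2$. The edges of the switch form two forward lanes and two return lanes:

$$v_{i-1}\to a_1\to a_2\to e,\qquad v_{i-1}\to b_1\to b_2\to e,$$

$$x\to b_1\to a_1\to v_i,\qquad x\to b_2\to a_2\to v_i.$$

Attach one NDD to the entry of $B_d$. Every cycle contains a switch node and the whole initial path of some copy, so no cycle is permitted. Also $|B_d|=2|B_{d-1}|+k+10\le8|B_{d-1}|$.

Consider two walks from the NDD that traverse every copy recursively. One always takes the first forward lane and the first return lane, and the other always takes the second. Let $y$ be the average of their incidence vectors. Then $f_v=1$ throughout $B_d$, and **1** and **2** hold.

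To check **3**, let $S$ be a nonempty set of pairs. If $S$ contains a node outside the switches, then both walks enter $S$. Otherwise $S$ induces an acyclic graph, so one of its nodes receives all of its flow from outside $S$. In both cases $y(\delta^-(S))\ge1$. Hence $Z_{\rm tsp}=|B_d|$.

Say that a node has *level* $j$ if the smallest copy containing it is a copy of $B_j$.

**Lemma S1.** *A simple path in $B_d$ has at most $2(k+10)$ nodes of each level.*

*Proof:* Suppose that the path meets a proper copy, and that neither of its ends lies in that copy or in the switch attaching it. Then the path crosses this switch once from $v_{i-1}$ to $e$ and once from $x$ to $v_i$. The first crossing uses both $a$-nodes or both $b$-nodes. The second uses an $a$-node and a $b$-node. This is impossible for a simple path.

So the path meets at most two copies of $B_j$, and each has at most $k+10$ nodes of level $j$. ∎

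Choose the largest $d$ with $|B_d|\le n$, and pad with isolated pairs. Then $Z_{\rm tsp}\ge n/8$ and $\mathrm{OPT}=O(\log n)$. ∎

## Proof of Theorem 2

Let $(y,z)$ now be optimal for $H$. Let $h\le\mathrm{ALG}$ be the larger of the values of solutions (ii) and (iii). Fix an integer $s\ge1$ with $p\le1/(s+2)$. We will prove that

$$\mathbb E f(P)\le\frac6{ps}+s\Big[\big(6+28\ln(1+\varepsilon s)\big)\,\mathbb Eh+3(1+\ln s)\Big].\qquad[\mathrm{S2}]$$

**The search.** The node $u$ on top of the stack scans the pairs in the fixed order, skipping those already visited. If it finds an edge $(u,v)$, then $v$ is pushed. When its scan is complete, $u$ is popped.

A *query* is the examination of a possible edge $(u,v)$ that is not in $G$. No query is repeated, so each succeeds with probability $p$ given the past. A successful query is a *jump*, and $v$ is its head.

Let $U$ be the current set of unvisited pairs. No edge of $H$ leads from a popped node into $U$. The NDDs emit flow $\mu\le h$, and the stack holds at most $h$ pairs. Therefore, at all times,

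$$y(\delta^-(U))\le2h.\qquad[\mathrm{S3}]$$

**Bookkeeping.** For the analysis only, we maintain a set $T\subseteq U$, initially equal to $P$. For $v\in U$, let $R(v)$ be the set of nodes of $T$ that are reachable from $v$ in the unperturbed graph $G[U]$. This includes $v$ itself if $v\in T$. Define

$$r(v)=\min(s,|R(v)|),\qquad\varphi(r)=1-e^{-r/s}.$$

A jump to $v$ *claims* $r(v)$ nodes of $R(v)$, both evaluated just before the jump. The claimed nodes leave $T$. A pair also leaves $T$ when it is visited. Since $U$ and $T$ only shrink, $r(v)$ never increases.

We stop the analysis at the first moment $\tau$ at which the search has ended or

$$p\sum_{v\in U}\varphi(r(v))<\frac1s.\qquad[\mathrm{S4}]$$

**Lemma S2.** *At time $\tau$, $\ \mathbb E|P\setminus T|\le4s\,\mathbb Eh$.*

*Proof:* Give a query $(u,v)$ the *intensity* $p\varphi(r(v))$. Consider a node that is popped before $\tau$. It has queried every node then in $U$, at times when the values of $r$ were at least as large as they are now. Because **S4** is false when the node is popped, its queries have total intensity at least $1/s$.

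Let $\Phi$ be the sum of $\varphi(r)$ over all jumps made before $\tau$, where $r$ is the number of nodes that the jump claims. The intensity of a query is its conditional expected contribution to $\Phi$. Thus

$$\mathbb E[\text{number of nodes popped before }\tau]\le s\,\mathbb E\Phi.$$

Also $r\le2s\varphi(r)$ for $0\le r\le s$, so at most $2s\Phi$ nodes are claimed.

We next show that $\mathbb E\Phi\le\mathbb Eh$. Condition on the history through a jump that claims $r_0$ nodes. Over the subsequent queries $(u,v)$ up to time $\tau$, with outcomes $\xi\in\{0,1\}$, form the running product

$$M=\prod\frac{e^{-\xi\,r(v)/s}}{1-p\varphi(r(v))}.$$

Each factor has conditional mean one, so $M$ is a nonnegative martingale.

Suppose that the head of our jump is popped before $\tau$. Let $c$ be the number of nodes claimed by the jumps made in the meantime. A DFS does not pop a node until it has popped every other node that was reachable from it through unvisited nodes. So all $r_0+c$ claimed nodes have been popped. They are distinct, and all of their queries came after our jump. These queries have total intensity at least $(r_0+c)/s$. Using $1/(1-t)\ge e^t$, we obtain

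$$M\ge e^{(r_0+c)/s}\,e^{-c/s}=e^{r_0/s}.$$

By Ville's inequality, the head is therefore still on the stack at time $\tau$ with conditional probability at least $\varphi(r_0)$. Summing over jumps gives $\mathbb E\Phi\le\mathbb Eh$.

Every pair outside $T$ has been claimed, has been popped, or is on the stack. Hence $\mathbb E|P\setminus T|\le(2s+s+1)\,\mathbb Eh$. ∎

**The remaining graph.** If the search has ended at time $\tau$, then no edge enters $U$. In that case **3** gives $f(U)=0$, so $f(P)\le|P\setminus T|$.

Otherwise **S4** holds. We condition on the history up to $\tau$, which fixes $U$, $T$, and $r$. No possible edge with its tail in $U$ has been queried, so these edges retain their original independent distribution.

Let $H'$ consist of $G[U]$ and the random edges from $T$ to $U$. A *trail* is a walk in $H'$ that repeats no edge. Its *mass* is the value of $r$ at its first node plus the values of $r$ at the heads of its random edges. Let $m(v)$ be the largest mass of a trail starting at $v$, and let $q_v(x)=\Pr(m(v)\ge x)$.

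The next lemma is an analog of the classical $1/x$ bound on the survival of a critical branching process.

**Lemma S3.** *For every integer $x$ with $1\le x\le s$, $\ p\sum_{v\in U}q_v(x)\le6/x$.*

*Proof:* Put $p'=-\ln(1-p)$, so that $1-p\le p/p'\le1$. We show by induction on $x$ that $p'\sum_vq_v(x)\le6/x$. It suffices to prove, for each $v$ and with $r=r(v)$, that

$$q_v(x)\le(1-p)\,\frac{6r}{x+r}.\qquad[\mathrm{S5}]$$

Indeed, $1-e^{-t}\ge t/(1+t)$ and $x\le s$ give $r/(x+r)\le s\varphi(r)/x$. Summing **S5** over $v$ and applying **S4** then gives the claim.

If $r=0$, no trail from $v$ contains a random edge, so $q_v(x)=0$. If $r\ge x$, the right side of **S5** is at least $3(1-p)\ge1$.

Now suppose that $0<r<x$, so that $|R(v)|=r$. A trail from $v$ of mass at least $x$ has a first random edge $(u,w)$, with $u\in R(v)$. After that edge comes a trail from $w$ that has mass at least $x-r$ and avoids $(u,w)$.

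For fixed $u$ and $w$, the existence of this edge and such a continuation is an increasing event. Its probability is at most $p\,q_w(x-r)$. Apply Harris's inequality to the complements of these events, then the bound $1-pq\ge e^{-p'q}$ for $0\le q\le1$, and then the induction hypothesis:

$$1-q_v(x)\ \ge\ \prod_{w\in U}\big(1-p\,q_w(x-r)\big)^r\ \ge\ \exp\Big(-\frac{6r}{x-r}\Big).$$

Since $1-e^{-t}\le2t/(2+t)$, it follows that

$$q_v(x)\le\frac{6r}{x+2r}=\Big(1-\frac r{x+2r}\Big)\frac{6r}{x+r}.$$

Finally, $r/(x+2r)\ge1/(s+2)\ge p$, which proves **S5**. ∎

Call a cycle of $H'$ *light* if it contains a random edge and the values of $r$ at the heads of its random edges sum to less than $s$.

**Lemma S4.** *There is a set $F$ of random edges that meets every light cycle and satisfies $\mathbb E|F|\le3(1+\ln s)$.*

*Proof:* The random edges of a light cycle form a cyclic sequence $(u_1,v_1),\dots,(u_j,v_j)$ of distinct edges. Here $u_{i+1}\in R(v_i)$ and $1\le|R(v_i)|=r(v_i)$, so $j<s$. Each such sequence has $j$ distinct rotations. The expected number of cyclic sequences is therefore at most

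$$\sum_{j<s}\frac1j\sum_{\substack{v_1,\dots,v_j\\ \sum_ir(v_i)<s}}\ \prod_{i=1}^jp\,r(v_i)\ \le\ \sum_{j<s}\frac ej\Big(p\sum_{v\in U}r(v)e^{-r(v)/s}\Big)^j.$$

Because $re^{-r/s}\le s\varphi(r)$, Eq. **S4** shows that the quantity in parentheses is below one. Let $F$ contain one edge from each sequence. ∎

Let $H''=H'-F$. From here on, a *component* is a strongly connected component of $H''$.

**Lemma S5.** *Suppose that $m(v)<s$. Let $Q_1,\dots,Q_t$ be a path in the acyclic graph of components, with $v\in Q_1$. Then these components contain at most $m(v)$ nodes of $T$ in total.*

*Proof:* Suppose that some $Q_i$ contains a random edge of $H''$. That edge lies on a cycle of $H''$ that is reachable from $v$. A shortest path from $v$ to the cycle, followed by one turn around it, is a trail. So the cycle is light, which contradicts the choice of $F$.

Thus each $Q_i$ is strongly connected in $G[U]$. Take a simple path from $v$ that visits $Q_1,\dots,Q_t$ in order. Every node of $T$ in these components lies in $R(w)$, where $w$ is either $v$ or the head of a random edge on the path. The path has mass at most $m(v)<s$, so $|R(w)|=r(w)$ for each such $w$. Adding these sizes proves the lemma. ∎

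**Bounding the relaxation.** Call an edge of $H$ a *feeder* if its head is in $U$ and it does not belong to $H''$. There are three kinds of feeders:

- the edges of $\delta^-(U)$;
- the edges of $F$;
- the set $D$ of random edges from $U\setminus T$ to $U$.

For a component $Q$, let $g(Q)$ be the total flow on feeders with head in $Q$ and on edges of $H''$ entering $Q$. By **1** and **3**,

$$g(Q)\ \ge\ y(\delta^-(Q))\ \ge\ \max\Big(y(\delta^+(Q)),\ \max_{v\in Q}f_v\Big).$$

So no component emits more flow than it receives. Because the graph of components is acyclic, this flow decomposes into weighted paths of components, each beginning with a feeder. The paths that begin with a feeder $e$ have total weight $y_e\le1$. The paths that contain $Q$ have total weight $g(Q)$.

Let $K=\{v\in T:m(v)<s\}$. Applying Lemma S5 at the first component that meets $K$ shows that each path contains fewer than $s$ nodes of $K$. If its feeder has head $w$ with $m(w)<s$, then it contains at most $m(w)$ of them. Together with **S3**, this gives

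$$f(K)\le\sum_Qg(Q)\,|Q\cap K|\le s\,(2h+|F|)+\sum_{(u,w)\in D}\min(s,m(w)).$$

The edges of $D$ are independent of $H'$. By Lemma S3, and because $p|U|\le\varepsilon$, the last sum has conditional expectation at most

$$|U\setminus T|\sum_{x=1}^s\min\Big(\varepsilon,\frac6x\Big)\le|P\setminus T|\sum_{x=1}^s\frac{7\varepsilon}{1+\varepsilon x}\le7\,|P\setminus T|\ln(1+\varepsilon s).$$

Lemma S3 also gives $\mathbb E|T\setminus K|\le6/(ps)$. Finally,

$$f(P)\le|P\setminus T|+|T\setminus K|+f(K).$$

Averaging over the history and applying Lemmas S2 and S4 proves **S2**.

**Choice of $s$.** If $\varepsilon\alpha^2n<15$, the bound in Theorem 2 is negative and there is nothing to prove. Otherwise take $s=\lceil12/(\varepsilon\alpha)\rceil$. Then

$$s\le\frac{13}{\varepsilon\alpha}\le n,\qquad s+2\le\frac{15}{\varepsilon\alpha}\le\frac1p,\qquad\frac6{ps}\le\frac{\alpha n}2.$$

Eqs. **S1** and **S2** now yield

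$$\frac{\alpha n}2\le\frac{13}{\varepsilon\alpha}\Big[\Big(k+6+28\ln\frac{14}\alpha\Big)\mathbb E\,\mathrm{ALG}+3(1+\ln n)\Big].$$

Since $6+28\ln14<80$, the theorem follows. ∎

**Proof of Corollary 1.** If $\mathrm{OPT}(G)\ge1$, then $\mathrm{ALG}\ge1$ and $\alpha\ge1/n$. Theorem 2 gives

$$\varepsilon\,(\alpha n)^2/n=O(\log n)\,\mathbb E\,\mathrm{ALG}\le O(\log n)\,(\mathbb E\,\mathrm{ALG})^2.$$

Taking square roots proves the corollary. ∎

## Proof of Theorem 3

Let $G$ consist of disjoint cycles of length $k+1$, which we call rings, and one NDD with a single edge. Put $y_e=k/(k+1)$ on the rings and set all other variables to zero. The edges inside any nonempty $S\subseteq P$ then have weight at most $|S|-1$. So this point is feasible for the subtour elimination relaxation of $H$.

Along a chain, the first random edge has at most $k+2$ possible tails. Each later random edge has its tail in the ring that contains the head of the previous one. The expected number of such sequences of $j$ random edges is at most

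$$(k+2)\,\varepsilon\,\big((k+1)\varepsilon\big)^{j-1}\le2^{1-j}.$$

A chain with $j$ random edges has at most $(j+1)(k+1)$ pairs. So the longest chain has expected length $O(1)$.

Every permitted cycle contains a random edge. The expected number of closed sequences of $j$ random edges is at most $((k+1)\varepsilon)^j\le2^{-j}$. So cycles also contribute $O(1)$ in expectation. ∎

## Proof of Theorem 4

We first consider any pool made of one NDD, a *core* of $b$ pairs containing no permitted cycle, and $n-b$ isolated pairs.

A *link* is a path of random edges that starts at the NDD or in the core, ends in the core, and has only isolated pairs in its interior. Its two ends may coincide. Let $J$ be the sum of the lengths of all links. Since $\varepsilon\le1/2$,

$$\mathbb EJ\le(b+1)\,b\,p\sum_{i\ge0}(i+1)\varepsilon^i\le8pb^2.\qquad[\mathrm{S6}]$$

Suppose that a solution uses $J'$ links, so that $J'\le J$. Its core pairs then lie on at most $J'+1$ paths of $G$. Each of its other pairs lies on a link, on the final stretch of the chain, or on a cycle of isolated pairs.

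Among the isolated pairs, the expected number of paths with $i$ edges is at most $n2^{-i}$, and the expected number of nodes on cycles is $O(1)$. So all solutions use at most $J+W$ isolated pairs, for a random variable $W$ with $\mathbb EW=O(\log n)$.

Now take as the core the largest $B_d$ with $b=|B_d|\le\alpha n$. Adding edges cannot decrease the relaxation, so $Z_{\rm tsp}(H)\ge b\ge\alpha n/8$.

Let $t=\lceil\log_2(1/(\varepsilon\alpha))\rceil$. The core has $O(b2^{-t})=O(\varepsilon\alpha^2n)$ nodes of level above $t$. By Lemma S1, a solution contains $O\big((J+1)(1+\min(t,d))\big)$ nodes of the other levels. Since $d=O(\log n)$ and $\mathbb EJ\le8\varepsilon\alpha^2n$, the theorem follows. ∎

## Proof of Theorem 5

We use the result of ref. 4 that, for every fixed $\gamma>0$, it is NP-hard to find a path of length $\nu^\gamma$ in a Hamiltonian digraph on $\nu$ nodes.

Given such a digraph, replace each node by a path on $k$ nodes. This produces a core of $b=k\nu$ pairs that has a Hamiltonian cycle and no permitted cycle. Attach one NDD to any core pair, and pad with isolated pairs so that $n=b^2$. Then $\mathrm{OPT}(H)\ge\sqrt n$. Sample $H$ and run the supposed algorithm. Its expected value is at least $n^\eta$.

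Let $X\le\sqrt n$ be the largest number of core pairs on a path of $G$ contained in the output. In the notation of the previous proof, the output has value at most $(J'+1)X+J+W$.

The links of a solution are edge-disjoint. By **S6** the expected number of links is at most 4, so $\Pr(J'\ge j)\le4^j/j!$. Hence the event $J'>\ln n$ contributes $o(1)$ to $\mathbb E[J'X]$, and

$$n^\eta\le(1+\ln n)\,\mathbb EX+O(\log n).$$

For large $n$ this implies $\mathbb EX\ge2n^{\eta/2}$. Because $X\le\sqrt n$, we have $X\ge n^{\eta/2}$ with probability at least $n^{-1/2}$.

Such a path of $G$ gives a path on at least $X/k-1$ nodes in the original digraph. Polynomially many independent trials therefore find a path of length at least $\nu^{\eta/2}$ with high probability. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
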